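# MGUP-Muon: Sharp Descent Thresholds for Top-$K$ Amplification of Orthogonalized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

MGUP-Muon ranks the entries of a weight matrix by momentum-gradient alignment. It multiplies the orthogonalized momentum by $\alpha$ on the top fraction $\tau$ of entries and by $\gamma<\alpha$ elsewhere. We determine when this is a descent method. For $n\times n$ matrices the critical ratio is $\alpha/\gamma=1+(1+o(1))/(c(\tau)\sqrt n)$, where $c(\tau)=(4\tau/27)^{1/4}$ for $\tau\le1/3$ and $c(\tau)=\sqrt{\tau(1-\tau)}$ for $\tau\ge1/3$. Below this ratio the method converges with exact gradients. Above it, a least-squares loss increases at every step, from every non-optimal point, for all step sizes and momentum factors. Gradient noise changes the constant only when $\tau>2/3$. Near gradients of rank $r\ge2$, the factor $\sqrt n$ becomes $\Theta(n^{1/2-1/(2r)})$, and near rank one it becomes $\Theta(\log n)$. An explicit $512\times512$ example diverges with the default parameters and five Newton–Schulz steps. A change of ranking score restores convergence at every width.

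## 1 Introduction

Selective updates give different step sizes to different parameters of one layer. Cautious Optimizers [2] suppress coordinates on which the update and the gradient disagree in sign. The MGUP policy of Chang and Yuan [1] ranks coordinates by alignment, amplifies a fixed fraction of them and keeps a smaller positive step on the others. Its authors analyze the Adam version. They report gains for Muon [3] as well, and leave the theory of that version open.

The Muon version has an unusual feature: its ranking is computed before orthogonalization and applied afterwards. If the momentum is a positive multiple of the gradient, the policy selects the gradient's largest entries. The entries of the polar factor at those positions, however, can have the opposite signs.

Arbitrary weights could plausibly exploit this. MGUP's weights are not arbitrary, since one matrix determines both the mask and the polar factor, and the mask is designed to favor descent. We therefore ask:

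> *Can amplifying the Muon step on the gradient's own largest entries make it point uphill? If so, how much amplification is safe, and does a nearly low-rank gradient help?*

Our results are the following.

- **A sharp threshold.** We find the critical amplification, with its leading constant, for every selected fraction $\tau$. For $\tau\le2/3$, the gradient's own top-$K$ mask can be asymptotically as harmful as the worst mask with $K$ entries.
- **The role of rank.** We find the exact order of the threshold near gradients of each fixed rank. Low rank delays failure but does not prevent it.
- **Convergence and divergence.** We prove a stochastic $\mathcal O(T^{-1/4})$ guarantee and matching counterexamples, one of them at the default settings. We also give a ranking score that is safe for every ratio $\alpha/\gamma$.

## 2 Related Work

Convergence of Muon on smooth objectives is studied in [4, 5]. Its basis is the identity $\langle M,\operatorname{polar}(M)\rangle=\|M\|_*$, which entrywise weights destroy. Once a substitute for this identity is available, our convergence proof follows the momentum argument of Cutkosky and Mehta [6]. Parshakova et al. [7] show that unmodified Muon can fail on nonsmooth convex functions. Our objectives are smooth.

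The closest work is by Smirnova and Kravatskiy [8]. They show that sign compression, placed before or after orthogonalization, can produce ascent on a linear objective whatever the momentum. We use their reduction of divergence to a single bad gradient. In our setting every entry of the Muon step keeps its sign, and failure already occurs when the weights differ by a factor $1+\mathcal O(n^{-1/2})$.

For a Boolean $n\times n$ matrix $B$, the classical Schur multiplier estimate gives $\|B\odot A\|_*\le\frac12(\sqrt n+1)\|A\|_*$. For the all-ones matrix $A$ this is the Koolen–Moulton bound (see [9]). We need the sharp dependence on the density of $B$. We also need extremal masks that are selected by the matrix on which they act. Our construction uses classical orthogonal designs [10], Gauss sums, and the interpolation idea with which Alman and Williams [11] proved that Walsh–Hadamard matrices are not rigid.

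The logarithm at rank one comes from triangular truncation [12]. The exponent $1/2-1/(2r)$ is that of halfspace discrepancy [13]. We reach it with two tools from that subject, Haussler's packing lemma [14] and finite differencing [15].

## 3 The Method and Its Descent Coefficient

All matrices are real and $n\times n$ unless stated otherwise. We write $\odot$ for the entrywise product, $J$ for the all-ones matrix and $\|\cdot\|_*$ for the nuclear norm. If $U\Sigma V^\top$ is a reduced SVD of $A$, then $\operatorname{polar}(A)=UV^\top$, with $\operatorname{polar}(0)=0$.

Fix $\tau\in(0,1)$ and $\alpha>\gamma>0$. Put $K=\lfloor\tau n^2\rfloor$ and $\tau_n=K/n^2$, and assume $K\ge1$. Starting from $M_0=0$, MGUP-Muon without weight decay repeats three steps.

▶ **Step 1: Momentum.** Draw a stochastic gradient $G_t$ at $X_t$, and set $M_t=\beta M_{t-1}+(1-\beta)G_t$.

▶ **Step 2: Selection.** Let $B_t$ be the Boolean matrix marking $K$ largest entries of $M_t\odot G_t$, with ties broken arbitrarily.

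▶ **Step 3: Update.** Set $X_{t+1}=X_t-\eta_tD_t$, where $D_t=(\gamma J+(\alpha-\gamma)B_t)\odot\operatorname{polar}(M_t)$.

The factor $1-\beta$ is absent in [1] and does not affect the iterates. The defaults there are $\tau=\gamma=1/2$ and $\alpha=2$. We use the exact polar factor until Section 5.

Call $A$ *tie-free* if its $K$-th and $(K+1)$-st largest absolute entries differ. For such $A$, let $B_A$ mark the $K$ largest absolute entries, and define
$$
D(A)=(\gamma J+(\alpha-\gamma)B_A)\odot\operatorname{polar}(A),\qquad
w(A)=-\frac{\langle B_A\odot A,\operatorname{polar}(A)\rangle}{\|A\|_*}.
$$
The method uses $D(A)$ whenever $M_t$ and $G_t$ are positive multiples of $A$, and
$$
\langle A,D(A)\rangle=\big(\gamma-(\alpha-\gamma)w(A)\big)\|A\|_*.\tag{1}
$$
The *descent coefficients* are
$$
\omega_n=\sup_{A\text{ tie-free}}w(A),\qquad
\omega_{n,r}=\sup_{\substack{A_0\text{ tie-free}\\ \operatorname{rank}A_0\le r}}\ \limsup_{A\to A_0}w(A).
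$$
By (1), some tie-free gradient produces an uphill step exactly when $(\alpha-\gamma)\omega_n>\gamma$.

## 4 Convergence Analysis

We first determine the descent coefficients. Define
$$
c(\tau)=\begin{cases}(4\tau/27)^{1/4},&0<\tau\le1/3,\\ \sqrt{\tau(1-\tau)},&1/3\le\tau<1.\end{cases}
$$

**Theorem 4.1.** *For every $n$, $\omega_n\le c(\tau_n)\sqrt n+1$. For every fixed $\tau\in(0,1)$,*
$$
\lim_{n\to\infty}\omega_n/\sqrt n=c(\tau).
$$

**Remark 4.1.** At $\tau=1/2$ the critical ratio $\alpha/\gamma$ is $1+(2+o(1))/\sqrt n$, whereas the default ratio is $4$. The formula changes at $\tau=1/3$ because, for smaller $\tau$, the extremal gradients we construct concentrate on a submatrix in which one third of the entries are selected.

**Theorem 4.2.** *For fixed $\tau\in(0,1)$ and fixed $r$, as $n\to\infty$,*
$$
\omega_{n,1}=\Theta(\log n),\qquad\omega_{n,r}=\Theta\big(n^{\frac12-\frac1{2r}}\big)\quad(r\ge2).
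$$

**Remark 4.2.** Near a low-rank matrix, the large singular values determine the mask, while the small ones determine most of the polar factor. This separation drives both lower bounds. In particular, every fixed ratio $\alpha/\gamma>1$ fails near rank-one gradients at large widths.

For the iterates we use two assumptions.

**Assumption 4.1.** The function $f$ is bounded below by $f^*$, and $\nabla f$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 4.2.** Conditionally on the past, $\xi_t=G_t-\nabla f(X_t)$ has mean zero and $\mathbb E\|\xi_t\|_F^2\le\sigma^2$.

**Theorem 4.3.** *Let Assumptions 4.1 and 4.2 hold, with $\eta_t=\eta$ and $\beta\in[0,1)$. Define $\rho$ according to the case:*

1. *for arbitrary $\sigma$, $\rho=\gamma-(\alpha-\gamma)\big(c(\min\{\tau_n,1-\tau_n\})\sqrt n+2\big)$;*
2. *for $\sigma=0$, $\rho=\gamma-(\alpha-\gamma)\big(c(\tau_n)\sqrt n+1\big)$;*
3. *for arbitrary $\sigma$, with the score in Step 2 replaced by $M_t\odot\operatorname{polar}(M_t)$, $\rho=\tau_n\alpha+(1-\tau_n)\gamma$.*

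*Suppose $\rho>0$, and let $C=2+1/(2\sqrt{\tau_n(1-\tau_n)})$. Then*
$$
\begin{aligned}
\frac\rho T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*\le{}&\frac{f(X_1)-f^*}{\eta T}+\frac{L\eta\alpha^2n}2\\
&+C\alpha\sqrt n\left(\frac{\|\nabla f(X_1)\|_F}{(1-\beta)T}+\frac{L\eta\alpha\sqrt n}{1-\beta}+\sigma\sqrt{1-\beta}\right).
\end{aligned}
$$
*For $1-\beta=T^{-1/2}$ and $\eta=\eta_0T^{-3/4}$, the right side is $\mathcal O(T^{-1/4})$.*

The next theorem shows that the leading constants in cases 1 and 2 cannot be improved. For $\tau\le2/3$ these two constants are equal.

**Theorem 4.4.**

*(a) Suppose $(\alpha-\gamma)\omega_n>\gamma$. There are $A$ and $\kappa>0$ such that, on $f(X)=\frac12\langle A,X\rangle^2$ with exact gradients,*
$$
|\langle A,X_{t+1}\rangle|=|\langle A,X_t\rangle|+\kappa\eta_t\qquad(t\ge1).
$$
*This holds for every $\beta\in[0,1)$, all positive step sizes and every $X_1$ with $f(X_1)>0$. In particular, $f(X_t)\to\infty$ if $\sum_t\eta_t=\infty$.*

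*(b) Fix $\tau>2/3$ and $\varepsilon>0$, and let $n$ be sufficiently large. Suppose $(\alpha-\gamma)(1-\varepsilon)c(1-\tau)\sqrt n>\gamma$. There is a convex instance satisfying Assumptions 4.1 and 4.2 on which, with the schedule of Theorem 4.3, $T^{-1}\sum_{t\le T}\mathbb E\|\nabla f(X_t)\|_*$ has a positive limit.*

**Remark 4.3.** In case 3 of Theorem 4.3, $\rho$ is always positive. That score uses only matrices the optimizer already computes.

## 5 A Counterexample at the Default Settings

Let $H=(2I_4-J_4)\otimes(2I_4-J_4)$. Define the $256\times256$ matrices
$$
S=H\otimes H,\qquad E=5(H+4I)\otimes(H+4I)-4S,
$$
and put
$$
A=\begin{pmatrix}130J+E&130J-E\\130J-E&130J+E\end{pmatrix}.
$$
The entries of $A$ lie in $\{9,109,129,131,151,251\}$. Its width, $512$, is the hidden size of the LLaMA2-71M model in [1].

The usual Newton–Schulz routine [3] divides by the Frobenius norm and then applies
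$$
\nu(s)=3.4445s-4.7750s^3+2.0315s^5
$$
five times to each singular value.

**Theorem 5.1.** *Let $\tau=\gamma=1/2$ and $\alpha=2$. The conclusion of Theorem 4.4(a) holds for this $A$, both with the exact polar factor and with five Newton–Schulz steps in exact arithmetic.*

## 6 Conclusion

Selecting entries before orthogonalization limits safe amplification to order $n^{-1/2}$. We determined the constant for every selected fraction and the order near every fixed rank. Ranking by $M_t\odot\operatorname{polar}(M_t)$ removes the restriction.

These are worst-case results, so they are consistent with the empirical gains in [1]. The sharp asymptotics concern square matrices and the exact polar factor. For finitely many Newton–Schulz steps we prove only Theorem 5.1. We have not tested the modified score in training.

# Appendix

- Appendix A verifies the explicit counterexample.
- Appendices B and C give the lemmas for Theorem 4.1 and its proof.
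- Appendices D and E do the same for Theorem 4.2.
- Appendix F proves Theorems 4.3 and 4.4.

## A Counterexample: Proof of Theorem 5.1

**Lemma A.1.** *If $A$ is tie-free and $\kappa=-\langle A,D(A)\rangle>0$, then the conclusion of Theorem 4.4(a) holds. The same is true when Newton–Schulz replaces the polar factor.*

*Proof.* Suppose $\langle A,X_s\rangle>0$ for all $s\le t$. Then $G_t$ and $M_t$ are positive multiples of $A$. Hence $D_t=D(A)$ and $\langle A,X_{t+1}\rangle=\langle A,X_t\rangle+\kappa\eta_t$, which continues the induction. For a negative starting value, the multiples are negative and $D_t=-D(A)$. ∎

▶ **The mask.** The matrix $H$ is symmetric, with entries $\pm1$, diagonal $1$ and $H^2=16I$. Therefore $E$ has the sign pattern $S$ and absolute entries in $\{1,21,121\}$. These absolute entries sum to $5\cdot320^2-4\cdot256^2=249856$.

Exactly half of the entries of $A$ exceed $130$, and the others lie in $(0,130)$. So $A$ is tie-free, and its weight matrix $\Phi=\frac12J+\frac32B_A$ equals $\frac54J\pm\frac34S$ on the blocks $130J\pm E$.

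▶ **The spectrum.** Since $\operatorname{tr}H=16$, the eigenvalue $4$ of $H$ has multiplicity $10$. Thus $S=16I$ and $E=256I$ on a subspace of dimension $100$. On its orthogonal complement, of dimension $156$, we have $E=-4S$ and $S^2=256I$.

Conjugating by $2^{-1/2}\left(\begin{smallmatrix}I&I\\I&-I\end{smallmatrix}\right)$ gives
$$
A\simeq260J\oplus2E,\qquad\Phi\odot A\simeq\big(325J+\tfrac32|E|\big)\oplus\big(\tfrac52E+195S\big),
$$
where $|E|$ is taken entrywise. The nonzero singular values of $A$ are $128\cdot(520,4,1)$, with multiplicities $1,100,156$. If orthogonalization maps them to $u_0,u_1,u_2$, then
$$
\begin{aligned}
\langle A,D(A)\rangle&=\Big(325\cdot256+\tfrac32\cdot\tfrac{249856}{256}\Big)u_0+100(640+3120)u_1-156\cdot185\cdot16\,u_2\\
&=84664\,u_0+376000\,u_1-461760\,u_2.
\end{aligned}
$$
For the exact polar factor, $u_0=u_1=u_2=1$ and the value is $-1096$.

▶ **Newton–Schulz.** The normalized singular values are $(520,4,1)/\sqrt{272156}$. Their iterates, rounded for display, are:

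| Input | Step 1 | Step 2 | Step 3 | Step 4 | Step 5 |
|---|---|---|---|---|---|
| 0.996768 | 0.7034 | 1.1109 | 0.7172 | 1.0943 | 0.7000 |
| 0.00766745 | 0.02641 | 0.09088 | 0.30945 | 0.9302 | 0.7756 |
| 0.00191686 | 0.006603 | 0.02274 | 0.07828 | 0.2673 | 0.8324 |

Thus $u_0<0.71$, $u_1<0.78$ and $u_2>0.83$, so $\langle A,D(A)\rangle<-29000$. Lemma A.1 applies in both cases. ∎

## B Sharp Threshold Lemmas

### B.1 Definition

The Schur multiplier norm is $\|Z\|_{\rm S}=\sup_{A\ne0}\|Z\odot A\|_*/\|A\|_*$. By the SVD, changes of sign and continuity, it equals the supremum of $\|Z\odot uv^\top\|_*$ over unit vectors $u,v$ with positive entries. Duality gives
$$
|\langle Z\odot A,\operatorname{polar}(A)\rangle|\le\|Z\|_{\rm S}\|A\|_*.\tag{2}
$$

### B.2 Upper bounds

**Lemma B.1.** *Let $B$ be Boolean with $pn^2$ ones, where $0<p<1$. If $p\le1/2$, then $\|B\|_{\rm S}\le c(p)\sqrt n+1$. If $p>1/2$, then $\|B\|_{\rm S}\le c(1-p)\sqrt n+2$.*

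*Proof.* The second claim follows by applying the first to $J-B$.

Fix positive unit vectors $u,v$. Every orthogonal $U$ satisfies $\sum u_iv_jU_{ij}^2\le\frac12\sum(u_i^2+v_j^2)U_{ij}^2=1$. Cauchy–Schwarz and duality therefore give
$$
\|Z\odot uv^\top\|_*^2\le\sum_{ij}Z_{ij}^2u_iv_j.\tag{3}
$$
Next, let $z_{ij}=a_ib_j$ with $a_i,b_j>0$, and put $\Pi_{ij}=\min\{z_{ij},1/z_{ij}\}$. For a standard Cauchy variable $\zeta$, we have $\Pi_{ij}=\mathbb E[a_i^{\mathrm i\zeta}b_j^{\mathrm i\zeta}]$. Thus $\Pi\odot A$ is an average of matrices with the same singular values as $A$, and $\|\Pi\|_{\rm S}\le1$.

By (3), it suffices to find $P$ with $\|P\|_{\rm S}\le1$ and $\sum(B_{ij}-P_{ij})^2u_iv_j\le c(p)^2n$. We omit entry indices below.

▶ **Case $p\le1/3$.** Put $t=u_iv_j$, $a=n\sqrt{p/27}$, $z=\sqrt{at}$ and $P=\Pi$. Then
$$
P^2t\le at^2,\qquad(1-P)^2t\le at^2+\frac1{27a}.
$$
For $z\le1$, the second inequality says $z^2(1-2z)\le1/27$. For $z\ge1$, it follows from $(1-P)^2\le z^2$. Since $\sum t^2=1$,
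$$
\sum(B-P)^2t\le a+\frac{pn^2}{27a}=c(p)^2n.
$$

▶ **Case $1/3\le p\le1/2$.** Put $t=nu_iv_j$, $z=\sqrt t/3$, $\theta=3p-1$ and $P=(1-\theta)\Pi+\theta(J-\Pi)$. Then $\|P\|_{\rm S}\le\theta+(1-2\theta)\le1$.

We have $\Pi\le z$. We also have $1-\Pi\le z/2+1/(6z)$, by the AM–GM inequality in each of the ranges $z\le1$ and $z\ge1$. Consequently,
$$
P\sqrt t\le\frac{(1-p)t+3p-1}2,\qquad(1-P)\sqrt t\le\frac{pt+2-3p}2.
$$
Using $(\lambda t+\mu)^2\le(\lambda+\mu)(\lambda t^2+\mu)$ for $\lambda,\mu\ge0$, we obtain
$$
P^2t\le\frac{p(1-p)t^2+p(3p-1)}2,\qquad(1-P)^2t\le\frac{p(1-p)t^2+(1-p)(2-3p)}2.
$$
Apply the first bound at the $(1-p)n^2$ zeros of $B$ and the second at its $pn^2$ ones. Since $\sum t^2=n^2$, this gives $\sum(B-P)^2t\le p(1-p)n^2$. Dividing by $n$ finishes the proof. ∎

**Lemma B.2.** *Let $B$ be Boolean, $A\ne0$ and $s=\|(J-B)\odot A\|_F^2/\|A\|_F^2$. Then*
$$
\langle B\odot A,\operatorname{polar}(A)\rangle\ge-\sqrt{ns(1-s)}\,\|A\|_F.
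$$

*Proof.* Write $B\odot A=(1-s)A+R$. Direct computation gives $\|R\|_F^2=s(1-s)\|A\|_F^2$. The first term contributes $(1-s)\|A\|_*\ge0$, and $\|\operatorname{polar}(A)\|_F\le\sqrt n$. ∎

### B.3 Completing a low-rank matrix

**Lemma B.3.** *Let $A_0$ be tie-free with rank at most $r$, and put $Y=B_{A_0}\odot A_0$. For either choice of sign, there are invertible matrices $A_\delta\to A_0$ with*
$$
\lim_{\delta\downarrow0}\big(\pm w(A_\delta)\big)\ge\frac{\|Y\|_*}{\|A_0\|_*}-3\sqrt r.
$$

*Proof.* Let $P$ and $Q$ be the orthogonal projections onto the complements of the column and row spaces of $A_0$. Extend $\operatorname{polar}(PYQ)$ to a partial isometry $W$ from the range of $Q$ onto the range of $P$. Then $\langle Y,W\rangle=\|PYQ\|_*$.

The matrix $A_\delta=A_0\mp\delta W$ is invertible, with polar factor $\operatorname{polar}(A_0)\mp W$. For small $\delta$, its mask is $B_{A_0}$. Hence
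$$
\|A_0\|_*\lim_{\delta\downarrow0}\big(\pm w(A_\delta)\big)\ge\|PYQ\|_*-\sqrt r\|Y\|_F\overset{(\circ)}\ge\|Y\|_*-3\sqrt r\|Y\|_F.
$$
Step $(\circ)$ uses $Y-PYQ=(I-P)Y+PY(I-Q)$, in which each term has rank at most $r$ and Frobenius norm at most $\|Y\|_F$. Finally, $\|Y\|_F\le\|A_0\|_*$. ∎

### B.4 Extremal masks

To use Lemma B.3, we need masks of nearly maximal nuclear norm that a low-rank matrix can select.

**Lemma B.4.** *Fix $p\in(0,1)$ and $\varepsilon>0$. For every sufficiently large $N$, there are $N\times N$ matrices $B$ and $E$ such that:*

1. *$B$ is Boolean, and its number of ones is within $\varepsilon N^2$ of $pN^2$;*
2. *$\|B\|_*\ge(\sqrt{p(1-p)}-\varepsilon)N^{3/2}$;*
3. *$\operatorname{rank}E\le\varepsilon N$, and $E$ differs from $B$ in at most $\varepsilon N^2$ positions.*

*Proof.* ▶ **Step 1: An orthogonal design.** Let $R=2^b$, and let $m\ge2^R$ be a power of two. We construct signs $s_{ij}$ and labels $\ell_{ij}\in[R]$ such that the $m\times m$ matrix $O(z)=(s_{ij}z_{\ell_{ij}})$ satisfies
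$$
O(z)O(z)^\top=\frac mR\|z\|^2I\qquad(z\in\mathbb R^R).\tag{4}
$$

Index rows and columns by $\mathbb F_2^R$. Let $\Gamma_a$ have entry $(-1)^{u_1+\dots+u_{a-1}}$ at $(u,u+e_a)$ and zeros elsewhere. These matrices are symmetric, square to $I$ and anticommute. So $\Gamma(z)=\sum_az_a\Gamma_a$ satisfies $\Gamma(z)^2=\|z\|^2I$.

Take a linear map $\mathbb F_2^R\to\mathbb F_2^b$ that sends $e_1,\dots,e_R$ to the $R$ distinct elements of $\mathbb F_2^b$. Every $u$ has exactly one neighbor $u+e_a$ in each fiber. Multiply $\Gamma(z)$ on the right by a block diagonal matrix with one Hadamard block of order $2^R/R$ per fiber. Every entry of the product is a single signed variable, and (4) holds with $m=2^R$. Kronecker products with Sylvester Hadamard matrices give the larger values of $m$.

▶ **Step 2: The mask.** Take a large prime $q\equiv7\pmod{24}$. Its quadratic character satisfies $\chi(1)=\chi(2)=1$ and $\chi(3)=-1$. Choose $F=-F\subset\mathbb F_q$ whose density $p'$ is within $1/q$ of $p$. Put $\psi(x)=e^{2\pi\mathrm ix/q}$ and $\widehat F(k)=\sum_{x\in F}\psi(kx)$. These Fourier coefficients are real, and
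$$
\sum_{k\ne0}\widehat F(k)^2=q^2p'(1-p').
$$

Use Step 1 with $R\ge q^2$. Choose $\lambda_1,\dots,\lambda_R\in\mathbb F_q^\times$ so that each nonzero value occurs at least $r_0=\lfloor R/(q-1)\rfloor$ times. Note that $r_0\ge R/q$.

For $d\ge m$, $i,j\in[m]$ and $l\in[d]$, define
$$
t_{ij}^l=1+\mathbb I(i=l)+\mathbb I(l\le m,\ s_{lj}=-1),\qquad Q_{ij}(x)=\sum_{l=1}^d\frac{x_l^2}{t_{ij}^l}\in\mathbb F_q.
$$
The value $t_{ij}^l=3$ occurs exactly when $l=i$ and $s_{ij}=-1$. Therefore $\prod_l\chi(t_{ij}^l)=s_{ij}$.

Index a matrix of order $N'=mq^{d+1}$ by $[m]\times\mathbb F_q\times\mathbb F_q^d$, and set
$$
B_{(i,x_0,x),(j,y_0,y)}=\mathbb I\big(x_0-y_0+Q_{ij}(x-y)\in\lambda_{\ell_{ij}}F\big).
$$
Its density is $p'$.

▶ **Step 3: Its singular values.** Each block $(i,j)$ is a convolution on $\mathbb F_q^{d+1}$. The Fourier transform therefore splits $B$ into $m\times m$ matrices, one for each frequency $(k,\xi)$.

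For $k,t\ne0$, completing the square gives
$$
\sum_x\psi(kx^2/t+\xi x)=\chi(kt)\,g\,\psi\big(-t\xi^2/(4k)\big),
$$
where $g$ is the quadratic Gauss sum and $|g|=\sqrt q$. Hence, for $k\ne0$, entry $(i,j)$ of the matrix at frequency $(k,\xi)$ is
$$
\widehat F(k\lambda_{\ell_{ij}})\sum_x\psi(kQ_{ij}(x)+\xi\cdot x)
=(\chi(k)g)^d\,s_{ij}\widehat F(k\lambda_{\ell_{ij}})\,\psi\Big(-\sum_l\frac{t_{ij}^l\xi_l^2}{4k}\Big).
$$
Each $t_{ij}^l$ is a function of $i$ plus a function of $j$. The last factor thus multiplies rows and columns by numbers of modulus one. By (4), every squared singular value at this frequency equals
$$
q^d\,\frac mR\sum_{a=1}^R\widehat F(k\lambda_a)^2\ge N'p'(1-p').
$$
Summing over the frequencies with $k\ne0$ gives $\|B\|_*\ge(1-1/q)\sqrt{p'(1-p')}\,N'^{3/2}$.

▶ **Step 4: Low-rank approximation.** Keep $q,m$ fixed and let $d\to\infty$. Split $B$ into $(mq^{m+1})^2$ blocks by fixing $i,j,x_0,y_0$ and the first $m$ coordinates of $x$ and $y$.

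Represent field elements by $0,\dots,q-1$. Within each block, the entry of $B$ is a function of the integer $h=\sum_{l>m}(x_l-y_l)^2$. By Chebyshev's inequality, $h$ is within $d^{2/3}$ of its mean on all but a fraction $q^4d^{-1/3}$ of the block.

Interpolate that function on the integers of this window by a real polynomial in $h$ of degree at most $2d^{2/3}$. Use its values as the corresponding block of $E$. Each column of this block is a polynomial in $x$ of degree at most $4d^{2/3}$. Counting monomials bounds the rank of the block by $(d+1)^{4d^{2/3}}=o(q^d)$. Thus $E$ has rank $o(N')$ and differs from $B$ in $o(N'^2)$ positions.

▶ **Step 5: All large orders.** Fix $\delta>0$. Since $\log2/\log q$ is irrational, finitely many powers of two $m\ge2^R$ suffice for $\log m$ to meet every interval of length $\delta$ modulo $\log q$. For every large $N$, one of these gives an order $N'=mq^{d+1}\in[e^{-\delta}N,N]$, with $d\to\infty$ as $N\to\infty$. Pad $B$ and $E$ with zeros. Taking $q$ large, $\delta$ small and then $N$ large proves the lemma. ∎

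## C Proof of Theorem 4.1

▶ **Upper bound.** For $\tau_n\le1/2$, combine (2) with Lemma B.1. For $\tau_n>1/2$, apply Lemma B.2 to $B_A$. The unselected entries are the smallest in absolute value, so $s\le1-\tau_n<1/2$. Hence $w(A)\le\sqrt{n\tau_n(1-\tau_n)}$.

▶ **Lower bound.** Put $p=\max\{\tau,1/3\}$ and $N=\lceil n\sqrt{\tau/p}\,\rceil\le n$. Then $K/N^2\to p$. Take $B$ and $E$ from Lemma B.4.

Add a small rank-one matrix to $E$ to obtain $E'$ with distinct entries, preserving all strict inequalities between entries. Let $B'$ mark the $K$ largest entries of $E'$.

Among the positions where $E=B$, every one outranks every zero. So $B'$ either contains all of those ones or contains none of those zeros. Comparing the numbers of ones in $B$ and $B'$ shows that they differ in at most $4\varepsilon N^2$ positions for large $n$. Thus
$$
\|B'\|_*\ge\|B\|_*-\sqrt N\|B-B'\|_F\ge\big(\sqrt{p(1-p)}-\varepsilon-2\sqrt\varepsilon\big)N^{3/2}.
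$$

For small $\delta>0$, the $n\times n$ matrix $A_0=(J_N+\delta E')\oplus0$ is tie-free. Its mask is $B'\oplus0$, and its rank is at most $\varepsilon N+2$. Apply Lemma B.3 and let $\delta\downarrow0$:
$$
\omega_n\ge\frac{\|B'\|_*}N-3\sqrt{\varepsilon N+2}.
$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ gives
$$
\liminf_n\omega_n/\sqrt n\ge\sqrt{p(1-p)}\,(\tau/p)^{1/4}=c(\tau).\qquad∎
$$

This argument uses only $K/n^2\to\tau$. With the other sign in Lemma B.3, it gives invertible tie-free matrices with $w(A)\le-(c(\tau)-o(1))\sqrt n$.

## D Low-Rank Lemmas

In this appendix, constants depend only on $r$. A *halfspace matrix* has rows indexed by halfspaces of $\mathbb R^r$ and columns indexed by points, and records membership.

We use the following form of Haussler's packing lemma ([14]; see [13, Chapter 5]). Let $\mu$ be a probability measure on finitely many points of $\mathbb R^r$, with rational weights, and let $0<\delta\le1$. A family of halfspaces whose pairwise symmetric differences have measure greater than $\delta$ has $\mathcal O(\delta^{-r})$ members. The weighted statement follows from the counting statement by repeating points. For $r=1$ it is immediate, since half-lines form two nested families.

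**Lemma D.1.** *An $n\times n$ halfspace matrix $H$ has $\|H\|_{\rm S}=\mathcal O(\log n)$ if $r=1$, and $\|H\|_{\rm S}=\mathcal O(n^{1/2-1/(2r)})$ if $r\ge2$.*

*Proof.* Fix unit vectors $u,v$. By continuity, we may assume that the weights $\mu(j)=v_j^2$ are rational.

For $k\ge0$, choose a maximal family of rows at pairwise $\mu$-distance greater than $2^{-k}$. Form $H_k$ by replacing every row with a nearest member of this family. Then
$$
\operatorname{rank}H_k=\mathcal O(2^{kr}),\qquad\|(H-H_k)\odot uv^\top\|_F\le2^{-k/2}.
$$
Put $k_*=\lceil r^{-1}\log_2n\rceil$ and write $H=H_0+\sum_{k=1}^{k_*}(H_k-H_{k-1})+(H-H_{k_*})$. Applying $\|Z\|_*\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$ to each term gives
$$
\|H\odot uv^\top\|_*\le\mathcal O\Big(\sum_{k=0}^{k_*}2^{k(r-1)/2}\Big)+\sqrt n\,2^{-k_*/2},
$$
which has the stated order. ∎

**Lemma D.2.** *For $N=k^r$ with $k$ large, there are $a_i,b_j\in\mathbb R$ and $x_i,y_j\in\mathbb R^{r-1}$, indexed by $[N]$, with the following properties. All numbers $\Lambda_{ij}=a_i+b_j+\langle x_i,y_j\rangle$ are nonzero. The matrix $H=\mathbb I(\Lambda>0)$ has $\|H\|_*=\Omega(N\log N)$ if $r=1$, and $\|H\|_*=\Omega(N^{3/2-1/(2r)})$ if $r\ge2$.*

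*Proof.* For $r=1$, take $\Lambda_{ij}=i-j+1/2$. The triangular matrix of ones has singular values $1/\big(2\sin\frac{(2l-1)\pi}{4N+2}\big)$ for $l\in[N]$. Their sum is $\Omega(N\log N)$.

Let $r\ge2$, and use the points $z\in[k]^r$. Put $h(z)=\mathbb I(\langle\theta,z\rangle>s)$, where $\theta$ is uniform on the unit hemisphere $\theta_1>0$ and $s$ is independent and uniform on $[-k\sqrt r,k\sqrt r]$. Dividing by $\theta_1$ puts this inequality in the required form. Almost surely, no grid point lies on the boundary. For a constant $c_r>0$,
$$
\mathbb E(h(z)-h(z'))^2=c_r\|z-z'\|/k.
$$

For grid points with $z_1\le k-r$, define $Z(z)=\sum_{l=0}^rd_l\,h(z+le_1)$, where $d_l=(-1)^l\binom rl$. We need three estimates.

1. Since $h$ is monotone along $e_1$, we have $|Z(z)|=1$ whenever $h(z)\ne h(z+e_1)$. Thus $\mathbb EZ(z)^2\ge c_r/k$.
2. Each line parallel to $e_1$ contains at most $r$ nonzero values of $Z$. Thus $\sum_zZ(z)^2=\mathcal O(N/k)$.
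3. Since $\sum_ld_l=0$,
$$
\mathbb E[Z(z)Z(z')]=-\frac{c_r}{2k}\sum_{l,l'}d_ld_{l'}\|z-z'+(l-l')e_1\|.
$$
The sum is a finite difference of order $2r$ of the Euclidean norm, so it is $\mathcal O((1+\|z-z'\|)^{1-2r})$. Since $4r-2>r$, it follows that $\sum_{z,z'}(\mathbb E[Z(z)Z(z')])^2=\mathcal O(N/k^2)$.

Let the rows of $H$ be $N$ independent copies of $h$, and let $\mathbf Z$ have the corresponding rows $Z$. The first estimate gives $\mathbb E\|\mathbf Z\|_F^2=\Omega(N^2/k)$. The second and third, applied to equal and distinct pairs of rows respectively, give $\mathbb E\|\mathbf Z\mathbf Z^\top\|_F^2=\mathcal O(N^3/k^2)$. Hölder's inequality for the singular values yields
$$
\mathbb E\|\mathbf Z\|_*\ge\frac{(\mathbb E\|\mathbf Z\|_F^2)^{3/2}}{(\mathbb E\|\mathbf Z\mathbf Z^\top\|_F^2)^{1/2}}=\Omega(N^{3/2}k^{-1/2}).
$$
The difference operator has norm at most $2^r$, so $\|H\|_*\ge2^{-r}\|\mathbf Z\|_*$. Some realization therefore has the required norm. ∎

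## E Proof of Theorem 4.2

▶ **Upper bound.** Write a tie-free matrix of rank at most $r$ as $(A_0)_{ij}=\langle u_i,v_j\rangle$, with $u_i,v_j\in\mathbb R^r$. Its mask is $\mathbb I(|\langle u_i,v_j\rangle|>\theta)$ for some $\theta>0$, which is a sum of two halfspace matrices. Every matrix close enough to $A_0$ has the same mask. Now apply (2) and Lemma D.1.

▶ **Lower bound.** Choose $N=k^r=\Theta(n)$ with $N^2<\min\{K,n^2-K\}$, and take the data of Lemma D.2. We extend $\Lambda$ to order $n$ so that it has exactly $K$ positive entries.

For $i>N$, put $x_i=0$ and $a_i=a_i^0+s$. For $j>N$, put $y_j=0$ and $b_j=b_j^0+s$. As $s$ increases through $\mathbb R$, every entry outside the original block crosses zero exactly once.

Choose the new constants generically, and slightly perturb the original $a_i,b_j$ without changing $H$. The crossing times are then distinct. The number of positive entries rises in unit steps from at most $N^2$ to at least $n^2-N^2$. So for some $s$, exactly $K$ entries are positive and none is zero.

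Set
$$
(A_0)_{ij}=(1+\delta a_i)(1+\delta b_j)+\delta\langle x_i,y_j\rangle=1+\delta\Lambda_{ij}+\delta^2a_ib_j.
$$
This matrix has rank at most $r$. For small $\delta>0$ it is tie-free, and its mask $\mathbb I(\Lambda>0)$ contains $H$ as a submatrix. Since $A_0\to J$ as $\delta\downarrow0$, Lemma B.3 gives $\omega_{n,r}\ge\|H\|_*/n-3\sqrt r$. Lemma D.2 completes the proof. ∎

## F Proofs of Theorems 4.3 and 4.4

### F.1 Proof of Theorem 4.3

Write $\nabla_t=\nabla f(X_t)$ and $e_t=M_t-\nabla_t$. We first show that
$$
\langle M_t,D_t\rangle\ge\rho\|M_t\|_*-(C-2)\alpha\sqrt n\,\|e_t\|_F.\tag{5}
$$
We may assume $M_t\ne0$.

In case 1, and in case 2 with $\tau_n\le1/2$, inequality (5) follows from (2) and Lemma B.1. In case 3, the entries of $M_t\odot\operatorname{polar}(M_t)$ sum to $\|M_t\|_*$. The $K$ largest therefore sum to at least $\tau_n\|M_t\|_*$, which gives (5).

It remains to treat case 2 with $\tau_n>1/2$. Here $G_t=M_t-e_t$, and the selection rule gives $\langle\tau_nJ-B_t,M_t\odot G_t\rangle\le0$. Let $s$ be as in Lemma B.2 for the pair $B_t,M_t$. Then
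$$
\big(s-(1-\tau_n)\big)\|M_t\|_F^2=\langle\tau_nJ-B_t,M_t\odot M_t\rangle\le\|M_t\|_F\|e_t\|_F.
$$
The concave function $\sqrt{s(1-s)}$ has slope in $[0,C-2]$ at $s=1-\tau_n$. Hence
$$
\sqrt{s(1-s)}\le c(\tau_n)+(C-2)\|e_t\|_F/\|M_t\|_F,
$$
and Lemma B.2 gives (5).

Since $\|D_t\|_F\le\alpha\sqrt n$ and $0<\rho\le\alpha$, inequality (5) implies
$$
\langle\nabla_t,D_t\rangle\ge\rho\|\nabla_t\|_*-C\alpha\sqrt n\|e_t\|_F.
$$
By smoothness,
$$
f(X_{t+1})\le f(X_t)-\eta\rho\|\nabla_t\|_*+\eta C\alpha\sqrt n\|e_t\|_F+\tfrac12L\eta^2\alpha^2n.\tag{6}
$$
Unrolling the momentum gives
$$
e_t=-\beta^t\nabla_1+\sum_{j=2}^t\beta^{t-j+1}(\nabla_{j-1}-\nabla_j)+(1-\beta)\sum_{j=1}^t\beta^{t-j}\xi_j.
$$
The noise terms are orthogonal martingale differences, so
$$
\mathbb E\|e_t\|_F\le\beta^t\|\nabla_1\|_F+\frac{L\eta\alpha\sqrt n}{1-\beta}+\sigma\sqrt{1-\beta}.
$$
Take expectations in (6), sum over $t\le T$ and divide by $\eta T$. ∎

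### F.2 Proof of Theorem 4.4

Part (a) follows from (1) and Lemma A.1.

▶ **The instance for (b).** Apply the last observation of Appendix C with $n^2-K$ in place of $K$. For large $n$, it gives an invertible $A$ and a Boolean $B'$ with $n^2-K$ ones such that
$$
\langle B'\odot A,\operatorname{polar}(A)\rangle\ge\big((1-\varepsilon)c(1-\tau)\sqrt n+1\big)\|A\|_*.
$$
Put $B=J-B'$ and $\Phi=\gamma J+(\alpha-\gamma)B$. The hypothesis gives $\langle A,\Phi\odot\operatorname{polar}(A)\rangle<0$.

The polar map is continuous at invertible matrices, so we may perturb $A$ to have no zero entry. There are then $\kappa>0$ and a neighborhood $\mathcal U$ of $A$ in which every $M$ has the sign pattern of $A$ and satisfies $\langle A,\Phi\odot\operatorname{polar}(M)\rangle\le-\kappa$.

Let $\kappa'=\alpha\sqrt n\|A\|_F$, and choose $\delta\in(0,1)$ with $(1-\delta)\kappa>\delta\kappa'$. Put $\xi^0=(2B-J)\odot A-A$. Let the noises be independent, equal to $\xi^0$ with probability $1-\delta$ and to $-(1-\delta)\xi^0/\delta$ otherwise. They are bounded and centered.

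Take $f(X)=h(\langle A,X\rangle)$, where $h$ is the Huber function with derivative $\max\{-1,\min\{s,1\}\}$. Start at $\langle A,X_1\rangle=2$.

▶ **Failure of convergence.** First run the method on the linear function $\langle A,X\rangle$. For $t\ge\sqrt T$, the matrix $M_t/(1-\beta^t)-A$ is a weighted average of the noises, with every weight at most $2T^{-1/2}$. By Hoeffding's inequality and a union bound, with probability tending to one, $M_t/(1-\beta^t)\in\mathcal U$ for all $\sqrt T\le t\le T$.

On this event, consider a step with $t\ge\sqrt T$. If $\xi_t=\xi^0$, the score is positive exactly on $B$. Then $B_t=B$, and $\langle A,X_t\rangle$ increases by at least $\kappa\eta$. Otherwise it decreases by at most $\kappa'\eta$.

These increments dominate $\eta$ times those of a fixed random walk with positive drift, whose infimum is almost surely finite. The earlier steps change $\langle A,X_t\rangle$ by $\mathcal O(T^{-1/4})$ in total. Since $\eta\to0$, with probability tending to one we have $\langle A,X_t\rangle\ge1$ for all $t\le T$.

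On that event the run coincides with the run on $f$, and $\nabla f(X_t)=A$ throughout. Since $\|\nabla f\|_*\le\|A\|_*$ everywhere, $T^{-1}\sum_{t\le T}\mathbb E\|\nabla f(X_t)\|_*\to\|A\|_*>0$. ∎
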